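# Exact Density Thresholding for Non-Monotone Submodular Functions in Polylogarithmic Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for submodular maximization rest on a threshold step, which adds elements of high marginal density until none is left. Known low-adaptivity routines for this step meet the threshold only on average and up to a factor $1-\epsilon$, and their adaptivity is polynomial in $1/\epsilon$. We give a routine in which *every* selected element exceeds the threshold and every remaining element that fits is below it, up to a gap of $\epsilon$ times the largest singleton value. It works for any non-negative submodular function under a knapsack constraint and is always correct. In expectation, it uses $\mathrm{polylog}(n/\epsilon)$ adaptive rounds and $n\cdot\mathrm{polylog}(n/\epsilon)$ queries. For polynomially bounded integer data the gap disappears, so the sequential threshold step parallelizes with no loss. We also show that, for $\epsilon\le1/n$, nearly $\min\{\log(1/\epsilon),n^{1/3}\}$ rounds are necessary.

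## 1 Introduction

Many algorithms for Submodular Maximization under a Knapsack constraint (SMK) repeat one operation. They fix a threshold $\theta$, scan the ground set, and take each element that fits and whose marginal gain per unit cost exceeds $\theta$. Afterwards, everything taken was above the threshold, and nothing that still fits is above it.

Formally, let $f:2^V\to\mathbb R_+$ be submodular, not necessarily monotone, with $f(\emptyset)=0$, $|V|=n\ge2$ and $F=\max_e f(e)>0$. We are given a budget $B$, costs $0<c(e)\le B$, a threshold $\theta\ge0$ and an accuracy $\epsilon\in(0,1]$. The **Exact Density Threshold (EDS)** problem asks for a sequence $A=(a_1,\dots,a_k)$ with $c(A)\le B$ such that

1. $f(a_i\mid\{a_1,\dots,a_{i-1}\})>\theta\,c(a_i)$ for every $i$;
2. $f(e\mid A)<\theta\,c(e)+\epsilon F$ for every $e\notin A$ with $c(A)+c(e)\le B$.

The scan solves EDS in $n$ sequential rounds. Its parallel replacements are much faster, but they solve a weaker problem (Table 1).

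The alternate threshold algorithm of Tran, Pham, Ha and Pham [12] shows why the difference matters. Those authors state a Density Threshold sub-problem with the lossless condition $f(A)\ge\theta c(A)$. They implement it with RandBatch [8], which gives $\mathbb E f(A)\ge(1-\epsilon)^2\theta\,\mathbb E c(A)$. Their analysis also compares the gains of individual optimal elements in two disjoint solutions. This calls for a guarantee on each element, while their Lemma 3 concerns the expected gain at each position. So we ask: *can the threshold step itself, with its guarantee for every element and at high accuracy, be carried out in few rounds?*

| Reference | Setting | Selected elements meet the threshold | Adaptivity |
|---|---|---|---|
| Sequential scan | general | each one | $n$ |
| [9], [6] | monotone, unit costs | on average, up to $1-O(\epsilon)$ | $O(\epsilon^{-1}\log n)$ |
| [1], [8] | polynomial cost ratios | in expectation, up to $1-O(\epsilon)$ | $\mathrm{poly}(1/\epsilon)\log n$ |
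| **Theorem 4.1** | general | **each one** | $\mathrm{polylog}(n/\epsilon)$ |
| **Theorem 5.1** ($\epsilon\le1/n$) | monotone, unit costs | even on average | $\tilde\Omega(\min\{\log\frac1\epsilon,n^{1/3}\})$ |

*Table 1: Threshold routines. In earlier work $\epsilon$ is a relative loss; here it is the gap in condition 2. A relative gap costs us only a constant factor more when $\theta c(e)\ge F/\mathrm{poly}(n/\epsilon)$ for all $e$, as in [12].*

**Our contributions.** We answer the question affirmatively.

- EDS has a Las Vegas algorithm with $\mathrm{polylog}(n/\epsilon)$ expected rounds and $n\cdot\mathrm{polylog}(n/\epsilon)$ expected queries (Theorem 4.1). The dependence on $\epsilon$ is exponentially better than that of the parallel routines in Table 1.
- For integer data, the output is exactly that of a sequential scan in some order. The classical greedy algorithm then needs only polylogarithmically many rounds per distinct value of the gain (Corollary 4.2).
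- Polynomial dependence on $\log(1/\epsilon)$ is necessary (Theorem 5.1). Hence the adaptive complexity of EDS is $(\log\frac1\epsilon)^{\Theta(1)}$ for $2^{-n}\le\epsilon\le1/n$.

The exponent in our upper bound is large and has not been optimized. We do not claim a practical algorithm or a better approximation factor for SMK.

**New technical approach.** Earlier routines accept a few bad elements so that each batch eliminates many candidates. We accept no bad element, and a batch may eliminate nothing. Instead, each iteration finds a large group of candidates with two properties: a sample at one rate can be added almost entirely, while a sample at a polylogarithmically higher rate cannot. It then adds the smaller sample.

Progress is measured in hindsight. Suppose that nearly all members of the group were later offered many more times at the same rate. The later additions would then contain almost all of a sample at the higher rate, contradicting the second property. So every iteration uses up one of the last few offers of many elements.

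## 2 Related Works

Balkanski and Singer [3] introduced adaptive complexity for submodular maximization. Threshold routines for monotone functions were given by Fahrbach, Mirrokni and Zadimoghaddam [9] and by Chen, Dey and Kuhnle [6]. For non-monotone functions, Chen and Kuhnle [7] keep two sets, one that certifies the gain and one that bounds the remaining elements. Amanatidis et al. [1] and Cui et al. [8] handle knapsack constraints. For explicit coverage functions, Blelloch, Peng and Tangwongsan [4] obtain a guarantee for each selected set with a constant relative slack.

Li, Liu and Vondrák [13] proved that approaching the ratio $1-1/e$ within $\epsilon$ takes a number of rounds polynomial in $1/\epsilon$. Our result shows that a single threshold step does not have this cost.

EDS is also a maximality problem. Karp, Upfal and Wigderson [11] find a maximal independent set with an independence oracle in $O(\sqrt n)$ rounds, and they prove an $\Omega((n/\log n)^{1/3})$ lower bound. See Harris [10] for subpolynomial bounds on explicit hypergraphs. Our lower bound encodes the partition matroids of [11] in a submodular function. It hides later parts by scaling them down, an idea also used for submodular minimization [5].

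Our subroutine Prune combines adaptive sequencing [2] with an analysis in the style of greedy submodular cover [15]. Lemma 2 is a case of the tensorization of maximal correlation [14].

## 3 Preliminaries

For a set function $g$, write $g(T\mid S)=g(S\cup T)-g(S)$. The function is submodular if $g(e\mid S)$ is non-increasing in $S\not\ni e$, and supermodular if $-g$ is submodular. We write $W[p]$ for a random subset of $W$ that contains each element independently with probability $p$.

**Definition 1 (Adaptivity [3]).** An algorithm has adaptivity $r$ if its queries form $r$ rounds, each of which has polynomial size and depends only on the answers from earlier rounds.

Let $b$ be the least integer with $2^b\ge4n/\epsilon$ and $b\ge b_0$, where $b_0$ is a large absolute constant. We assume $b\le n$, since otherwise the scan is fast enough. Put
$$
\delta=\frac1{16b},\qquad \rho=4b,\qquad \alpha=80b,\qquad q=2^{-27}b^{-5}.
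$$
We use two sub-problems.

**Band Threshold.** The input is a submodular function $g$ on $U\subseteq V$ whose marginals lie in $[1-2^b,1]$. The task is to find a sequence $S$ in which each element has gain at least $1/2$ over its predecessors, such that $g(e\mid S)<3/4$ for all $e\in U\setminus S$.

Given a current solution $S$, the *deficit* of $C\subseteq U\setminus S$ is
$$
P(C)=|C|-g(C\mid S).
$$
Thus $P$ is supermodular, $P(\emptyset)=0$, and $P(e\mid C)=1-g(e\mid S\cup C)\in[0,2^b]$.

**Safe Deletion.** A set $C$ is *$\eta$-safe* if $P(e\mid C-e)\le\eta$ for all $e\in C$. Subsets of safe sets are safe. If a $\frac12$-safe set is appended to $S$ in any order, each of its elements has gain at least $1/2$. Let $\mathrm{del}_\eta(C)$ be the least number of deletions that make $C$ $\eta$-safe. The task is to approximate this number.

**Lemma 1.** Let $0\le\eta\le1/2$. The procedure $\mathrm{Prune}(C,\eta)$ uses $O(b^2)$ rounds and $O(b^3|C|)$ queries. It returns an $(\eta+\delta)$-safe set $I\subseteq C$ with $\mathbb E|C\setminus I|\le\alpha\,\mathrm{del}_\eta(C)$.

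We also need a standard fact about sampling.

**Lemma 2.** Let $0<p<1$, $R'=W[p]$ and $R=R'[q]$. Every real function $\psi$ satisfies $\mathrm{Var}\big(\mathbb E[\psi(R')\mid R]\big)\le q\,\mathrm{Var}(\psi(R'))$.

Both lemmas are proved in Appendix A.

## 4 Proposed Algorithm

We first solve Band Threshold with BandSeq (Algorithm 1), and then reduce EDS to it. Let $D=\lceil\log_2n\rceil\le b-1$. Each *level* $j\in\{0,\dots,D\}$ has a test rate, an insertion rate and a tolerance:
$$
p_j=2^{j-D-1}q,\qquad s_j=\frac{q^2p_j}{2},\qquad \eta_j=\frac14+4j\delta .
$$
Note that $\eta_D+3\delta\le1/2$.

Each iteration has two phases. The first (Lines 3–6) tests the candidates at increasing rates and sets aside those that Prune often deletes. The second (Lines 7–8) finds the level that lost the most candidates and inserts a sparse sample of the group that reached it.

> **Algorithm 1: BandSeq$(g,U)$**
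>
> 1. $S\leftarrow\emptyset$.
> 2. Repeat Lines 3–8.
> 3. $W_0\leftarrow\{e\in U\setminus S: g(e\mid S)\ge3/4\}$. If $W_0=\emptyset$, return $S$.
> 4. For $j=0,\dots,D-1$, perform Lines 5–6.
> 5. In parallel, make $b^3/p_{j+1}$ independent runs of $\mathrm{Prune}(W_j[p_{j+1}],\eta_j+3\delta)$, each on a fresh sample.
> 6. Let $W_{j+1}$ consist of the elements of $W_j$ that were sampled and then deleted in at most $b^3/(2\rho)$ runs.
> 7. Put $W_{D+1}=\emptyset$, and choose $j\in\{0,\dots,D\}$ maximizing $|W_j\setminus W_{j+1}|$.
> 8. Draw $C=W_j[s_j]$, and append $\mathrm{Prune}(C,\eta_j+\delta)$ to $S$.

Every appended set is $\frac12$-safe, so the output is correct whenever the algorithm stops. It remains to bound the number of iterations. We use the following notation, always relative to the current $S$.

- $\Delta_\eta(C)=\max_{J\subseteq C}\{P(J)-\eta|J|\}$. It is zero if $C$ can be ordered so that every increment of $P$ is at most $\eta$. In particular, it is zero on $\eta$-safe sets.
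- A set $W$ is *light at level $j$* if $R'=W[p_j]$ can be coupled with an $\eta_j$-safe set $I\subseteq R'$ so that $\Pr[e\notin I\mid e\in R']\le1/\rho$ for every $e\in W$.
- For $e\in W_j$ and $j<D$, let $u_j(e)$ be the probability that one run in Line 5 deletes $e$, given that it samples $e$.
- An iteration is *accurate* if, for every $j<D$, we have $u_j\le1/\rho$ on $W_{j+1}$ and $u_j\ge1/(4\rho)$ on $W_j\setminus W_{j+1}$.
- $\zeta=1/(8b\rho\alpha)=1/(2560b^3)$ and $K=8/q^3$.

The next three lemmas are proved in Appendix B. The first shows that sampling turns a set with a good order into an almost safe set.

**Lemma 3.** For $J\subseteq U\setminus S$, $0\le\eta\le1/2$ and $0<x\le1/2$,
$$
\mathbb E\,\mathrm{del}_{\eta+\delta}(J[x])\le\frac x\delta\big(x|J|+2\Delta_\eta(J)\big).
$$

The second shows that, for a light set, the fraction of necessary deletions falls far below $1/\rho$ when the rate is lowered. This absorbs the factor $\alpha$ lost by Prune.

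**Lemma 4.** If $W$ is light at level $j$, then $\mathbb E\,\mathrm{del}_{\eta_j+\delta}(W[s_j])\le36bq\cdot s_j|W|$.

**Lemma 5.** Given the past, an iteration is accurate with probability at least $1-\zeta/16$. In an accurate iteration, $W_j$ is light at level $j$ for all $j\le D$.

By submodularity, $W_0$ only shrinks over time. An *epoch* starts with some value $|W_0|=\ell$ and consists of the consecutive iterations in which $|W_0|>\ell/2$. The following lemma is the main step.

**Lemma 6.** The expected number of iterations in an epoch is $O(b^{19})$.

*Proof.* Stop the epoch after an arbitrary fixed number of iterations if it has not ended. Let $N$ be the number of iterations performed, so $\mathbb EN$ is finite. Our bound will not depend on the cutoff, and the lemma then follows by monotone convergence.

We realize the samples of Line 8 as follows. For each level $j$ and each of the $\ell$ initial candidates $e$, prepare an infinite list of independent coins with success probability $s_j$. Whenever Line 7 chooses level $j$ and $e\in W_j$, read the next coin of this list to decide whether $e\in C$.

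For iteration $t$, let $j_t$ be the chosen level, $G_t=W_{j_t}$ the group, $C_t$ the sample and $I_t$ the appended set. Let $\mathcal F_t$ be the history up to and including Line 7. It determines whether the iteration is accurate. By the choice of level,
$$
|W_{j_t}\setminus W_{j_t+1}|\ge\frac{\ell}{2b}.\tag{1}
$$

**Step 1: few sampled elements are rejected.** Put $x_t=|C_t\setminus I_t|/(s_{j_t}\ell)$. In an accurate iteration, Lemmas 1, 4 and 5 give
$$
\mathbb E[x_t\mid\mathcal F_t]\le36\alpha bq\le\zeta/16 .
$$
In any iteration this expectation is at most $1$. By Lemma 5, the expected number of inaccurate iterations is at most $\frac\zeta{16}\mathbb EN$. Hence
$$
\mathbb E\sum_tx_t\le\frac\zeta8\,\mathbb EN.\tag{2}
$$

**Step 2: the top level.** By (1) and Step 1, an accurate iteration with $j_t=D$ appends at least $s_D\ell/(4b)$ elements in conditional expectation. The epoch appends at most $\ell$ elements, and $s_D=2/K$. So the expected number of these iterations is at most $2bK$. If $N'$ counts the accurate iterations with $j_t<D$, then
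$$
\mathbb EN\le\mathbb EN'+2bK+\frac\zeta{16}\mathbb EN.\tag{3}
$$

**Step 3: comparison with the future.** Consider an iteration $t$ with $j=j_t<D$. For $e\in G_t$, its *window* consists of the next $K$ coins of its level-$j$ list, starting with the coin read in iteration $t$. Some of these coins may never be read.

Let $R_t$ be the set of elements of $G_t$ whose window contains a success. Given $\mathcal F_t$, it is distributed as $G_t[\pi_j]$, where $\pi_j=1-(1-s_j)^K$. Since $Ks_j=2p_{j+1}/q\le1$,
$$
\pi_j\ge Ks_j/2=p_{j+1}/q.\tag{4}
$$
Let $J_t$ consist of the elements of $R_t$ that are appended in some level-$j$ iteration $t'$ with $t\le t'\le N$. Put $y_t=|R_t\setminus J_t|/(\pi_j\ell)$.

In the rest of this step, deficits refer to the solution at the start of iteration $t$. Each element of $J_t$ has gain at least $1-\eta_j-2\delta$ when it is appended. By submodularity, this remains true if we omit other elements appended from iteration $t$ on. Therefore $\Delta_{\eta_j+2\delta}(J_t)=0$ in every outcome.

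Let $x=p_{j+1}/\pi_j$, which is at most $q$ by (4). Draw $C^*=R_t[x]$ with fresh randomness. Given $\mathcal F_t$, the set $C^*$ is distributed as $G_t[p_{j+1}]$. Delete $C^*\setminus J_t$, and apply Lemma 3 to $C^*\cap J_t$ conditionally on $R_t$ and $J_t$. Since $\mathbb E[|J_t|\mid\mathcal F_t]\le\pi_j\ell$, we get
$$
\begin{aligned}
\mathbb E[\mathrm{del}_{\eta_j+3\delta}(C^*)\mid\mathcal F_t]
&\le x\,\mathbb E[|R_t\setminus J_t|\mid\mathcal F_t]+\frac{x^2\pi_j\ell}{\delta}\\
&\le p_{j+1}\ell\Big(\mathbb E[y_t\mid\mathcal F_t]+\frac q\delta\Big).
\end{aligned}
$$

On the other hand, $C^*$ has the distribution used in Line 5. If the iteration is accurate, Lemma 1 and (1) give
$$
\mathbb E[\mathrm{del}_{\eta_j+3\delta}(C^*)\mid\mathcal F_t]
\ge\frac{p_{j+1}}{\alpha}\sum_{e\in G_t}u_j(e)
\ge\frac{p_{j+1}}{\alpha}\cdot\frac{\ell}{2b}\cdot\frac1{4\rho}
=\zeta p_{j+1}\ell .
$$
As $q/\delta\le\zeta/2$, such an iteration has $\mathbb E[y_t\mid\mathcal F_t]\ge\zeta/2$. Thus
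$$
\mathbb E\sum_{t:\,j_t<D}y_t\ge\frac\zeta2\,\mathbb EN'.\tag{5}
$$

**Step 4: counting coins.** Fix $j<D$. Whenever $j_t=j$ and $e\in R_t\setminus J_t$, charge the pair $(t,e)$ to a successful coin in the window of $e$. There are two cases.

- The coin is read in some iteration $t'\ge t$. Since $e\notin J_t$, we have $e\in C_{t'}\setminus I_{t'}$.
- The coin is never read. Then it is among the first $K$ unread coins of its list at the end of the epoch.

Given the whole execution, the unread coins are still independent with success probability $s_j$. So the expected number of successful coins of the second kind is at most $Ks_j\ell$. Each coin lies in at most $K$ windows. Hence
$$
\mathbb E\sum_{t:\,j_t=j}|R_t\setminus J_t|\le K\Big(s_j\ell\;\mathbb E\sum_{t:\,j_t=j}x_t+Ks_j\ell\Big).
$$
Divide by $\pi_j\ell$, use (4), and sum over $j<D$. With (2), this gives
$$
\mathbb E\sum_{t:\,j_t<D}y_t\le2\,\mathbb E\sum_tx_t+2KD\le\frac\zeta4\,\mathbb EN+2Kb.\tag{6}
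$$

By (5) and (6), $\mathbb EN'\le\frac12\mathbb EN+4Kb/\zeta$. Substituting into (3) yields $\mathbb EN=O(Kb/\zeta)=O(b^{19})$. ∎

We now remove the restriction to a band and restore the budget.

**Theorem 4.1.** EDS has a randomized algorithm whose output is always correct. In expectation, it uses $O(b^{25})$ adaptive rounds and $O(nb^{29})$ queries, where $b=O(\log(n/\epsilon))$.

*Proof.* One iteration of BandSeq takes $O(Db^2)=O(b^3)$ rounds. The samples at one level have expected total size at most $b^3n$, so an iteration makes $O(nb^7)$ queries in expectation. There are at most $D+1$ epochs. By Lemma 6, BandSeq uses $O(b^{23})$ rounds and $O(nb^{27})$ queries in expectation.

Discard the elements with $f(e)\le\theta c(e)$, which satisfy condition 2 for every $A$. Submodularity and non-negativity give $0\le f\le nF$. On the remaining elements, the marginals of $h=f-\theta c$ therefore lie in $[-(n+1)F,F]$.

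**Without a budget.** Suppose we want to extend a sequence $A$ using elements of a set $U$. Start with $\sigma=F$. While $\sigma\ge\epsilon F$, append $\mathrm{BandSeq}(h(\cdot\mid A)/\sigma,\,U\setminus A)$ to $A$ and replace $\sigma$ by $3\sigma/4$.

Before each call, all marginals of $h(\cdot\mid A)$ on $U\setminus A$ are at most $\sigma$. After scaling they lie in $[-(n+1)/\epsilon,1]\subseteq[1-2^b,1]$, so the call is valid. Each appended element has $h$-gain at least $\sigma/2>0$. After $O(b)$ calls, every $e\in U\setminus A$ has $h(e\mid A)<\epsilon F$.

**With a budget.** Maintain a set $T$ of unresolved elements, initially all those not discarded. Let $U$ consist of the cheapest $\lceil|T|/2\rceil$ elements of $T$. Compute the extension of $A$ by $U$ as above, but append only its longest prefix that fits.

- *Case 1: the whole extension fits.* The elements of $U\setminus A$ now satisfy condition 2, and they continue to do so by submodularity. Remove $U$ from $T$.
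- *Case 2: some element $a$ is the first that does not fit.* No element of cost at least $c(a)$ can fit again. This includes $a$ and all of $T\setminus U$. Remove these elements and the appended ones from $T$.

In both cases $|T|$ at least halves. After $O(b)$ repetitions $T$ is empty, and both conditions hold. In total we make $O(b^2)$ calls to BandSeq. ∎

The same proof applies when $A$ starts from any feasible set. For example, suppose the routine replaces RandBatch in the alternate threshold algorithm of [12]. Let $X$ be extended at threshold $\theta$, and then $Y$ at threshold $\theta'>0$. Every element $e$ newly added to $Y$ that still fits in $X$ satisfies
$$
f(e\mid X)<\frac{\theta}{\theta'}\,f(e\mid Y_{<e})+\epsilon F
$$
with certainty, where $Y_{<e}$ is the part of $Y$ preceding $e$. This is an element-by-element form of the comparison in Lemma 4 of [12].

**Corollary 4.2.** The following bounds hold in expectation.

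- **a)** If $f$ and $\theta c$ are integer-valued, then $\mathrm{polylog}(nF)$ rounds suffice to find the output of the sequential scan for some order of $V$.
- **b)** Let $f$ be integer-valued, and consider the greedy algorithm that takes an element of maximum positive gain, up to $k$ times. One of its executions can be found in $\mathrm{polylog}(nF)$ rounds per distinct gain in that execution.
- **c)** Let $v$ be monotone, supermodular and integer-valued, with $v(\emptyset)=0$ and $v(V)\le M$ for some $M\ge1$. An inclusion-maximal set with $v=0$ can be found in $\mathrm{polylog}(nM)$ rounds.

*Proof.* For a), take $\epsilon=1/F$. Condition 2 becomes $f(e\mid A)\le\theta c(e)$, so a scan that visits $A$ first returns $A$. For b), use unit costs and $B=k$. Repeatedly apply a) from the current solution, with $\theta$ one less than the current maximum gain. For c), run BandSeq on $g(S)=|S|-v(S)$ with $b=O(\log(nM))$. ∎

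Part c) covers, for instance, maximal 0/1 solutions of packing constraints with non-negative integer data, where $v$ is the total violation. It also covers maximal independent sets of hypergraphs, where $v$ counts the contained edges.

## 5 Lower Bound

This section shows that the number of rounds must grow with the number of bits of accuracy.

**Theorem 5.1.** Fix $a\ge1$ and let $\epsilon\le1/n$. Any algorithm that makes at most $n^a$ queries per round and solves EDS with probability at least $1/2$ needs
$$
\Omega\left(\min\left\{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\ \Big(\frac n{\log n}\Big)^{1/3}\right\}\right)
$$
rounds. This holds for monotone $f$ and unit costs, even if condition 1 is weakened to $f(A)\ge\theta c(A)$.

*Proof.* For an integer $r\ge3$, put
$$
w=\lceil12(a+3)r\ln n\rceil,\qquad m=2r^2w,\qquad \Gamma=2m^2,\qquad \theta=\Gamma^{r+1}.
$$
Take $r$ to be a sufficiently small constant multiple of the stated minimum. Then $m\le n$. Also $m=O(\log^4(1/\epsilon))$, which gives $\theta+1\le1/\epsilon$.

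**The instance.** Fix $V'\subseteq V$ of size $m$. Assign each of its elements independently and uniformly to one of the parts $V_1,\dots,V_r$. For $S\subseteq V'$, define
$$
o_j(S)=\max\{0,|S\cap V_j|-jw\},\qquad Q_j(S)=\Gamma^{r+1-j}o_j(S)|S|,\qquad Q=\max_jQ_j .
$$
Say that part $j$ *overflows* if $o_j>0$. In that case $Q_j\ge\Gamma^{r+1-j}$, while $Q_i\le\Gamma^{r+1-j}/2$ always holds for $i>j$. So the first overflowing part determines $Q$.

We claim that $Q$ is supermodular. Take distinct $e,e'\in V'\setminus S$, and let $j$ be the first part that overflows in $S+e+e'$. If there is none, all four relevant values are zero.

If part $j$ overflows in $S$, then $Q=Q_j$ on all four sets. The function $Q_j$ is supermodular, being a product of non-negative monotone supermodular functions.

Otherwise $o_j(S+e)+o_j(S+e')\le o_j(S+e+e')$, and hence
$$
Q(S+e+e')\ge Q_j(S+e)+Q_j(S+e')+\Gamma^{r+1-j}\ge Q(S+e)+Q(S+e').
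$$
Since $Q(S)\ge0$, the claim follows.

Let $f(S)=(\theta+1)|S\cap V'|-Q(S\cap V')$, with unit costs and $B=n$. As $0\le Q\le\theta$, this function is monotone and submodular. Moreover $\epsilon F=\epsilon(\theta+1)\le1$.

Every positive value of $Q$ exceeds $m$. So $f(A)\ge\theta|A|$ forces $Q(A\cap V')=0$. Condition 2 forces every further element of $V'$ to cause an overflow. With probability $1-o(1)$, all parts have size at least $rw$. A correct output must then satisfy $|A\cap V_j|=jw$ for every $j$.

**One part is learned per round.** Call a set $X$ *$i$-revealing* if $|X\cap V_i|\le iw$ and $|X\cap V_j|\ge jw$ for some $j>i$. Suppose $X$ is determined by $V_1,\dots,V_{i-1}$. Given these parts, the counts $|X\cap V_j|$ for $j\ge i$ are binomial with a common mean $\mu$.

If $\mu\ge(i+\frac12)w$, apply the lower Chernoff bound to part $i$. Otherwise, apply the upper bound to each later part. In both cases, $X$ is $i$-revealing with probability at most $re^{-w/(12r)}\le rn^{-a-3}$.

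Fix the coins of an algorithm with $r-2$ rounds. Simulate it by answering round $i$ with $\max_{j\le i}Q_j$ in place of $Q$. In this simulation, the queries of round $i$ depend only on $V_1,\dots,V_{i-1}$. Regard the output as a query of round $r-1$.

By a union bound, with probability at least $1-1/n$ no query of any round $i$ is $i$-revealing. In that event every simulated answer is the true answer, and the output is not $(r-1)$-revealing. A set with $|A\cap V_j|=jw$ for all $j$ is $(r-1)$-revealing. So the algorithm succeeds with probability $o(1)$. ∎

## 6 Conclusions

The threshold step can be parallelized with its guarantee for every element intact, for non-monotone functions and arbitrary costs. Its adaptivity is governed by the number of bits of accuracy. Two questions remain. Do $\log(1/\epsilon)\cdot\mathrm{polylog}\,n$ rounds suffice, which would nearly match Theorem 5.1? Can the algorithm be made deterministic?

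## References

[1] G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, A. Marchetti-Spaccamela, R. Reiffenhäuser. Submodular maximization subject to a knapsack constraint: combinatorial algorithms with near-optimal adaptive complexity. ICML 2021.

[2] E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019.

[3] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.

[4] G. Blelloch, R. Peng, K. Tangwongsan. Linear-work greedy parallel approximate set cover and variants. SPAA 2011.

[5] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS 2022.

[6] Y. Chen, T. Dey, A. Kuhnle. Best of both worlds: practical and theoretically optimal submodular maximization in parallel. NeurIPS 2021.

[7] Y. Chen, A. Kuhnle. Practical and parallelizable algorithms for non-monotone submodular maximization with size constraint. JAIR, 2024.

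[8] S. Cui et al. Practical parallel algorithms for submodular maximization subject to a knapsack constraint with nearly optimal adaptivity. AAAI 2023.

[9] M. Fahrbach, V. Mirrokni, M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. SODA 2019.

[10] D. G. Harris. Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. ACM Trans. Algorithms, 2019.

[11] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. JCSS, 1988.

[12] T. D. Tran, C. V. Pham, D. T. K. Ha, P. N. H. Pham. Improved parallel algorithm for non-monotone submodular maximization under knapsack constraint. IJCAI 2024. arXiv:2409.04415.

[13] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC 2020.

[14] H. S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.

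[15] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

# Appendix

## A The Prune Algorithm and the Sampling Lemma

In stage $i$ of Algorithm 2, an element $e$ of the current set $C$ is *heavy* if $P(e\mid C-e)>\eta+2^i\delta$. Deletions never create heavy elements.

> **Algorithm 2: Prune$(C,\eta)$**
>
> 1. For $i=2b-1,\dots,0$, repeat Lines 2–3 while the set $H$ of heavy elements is non-empty.
> 2. Order $H$ uniformly at random. In parallel, test its prefixes of lengths $1,2,4,\dots$ and $|H|$.
> 3. Delete from $C$ the shortest tested prefix whose removal leaves at most $|H|/2$ heavy elements.
> 4. Return $C$.

### A.1 Proof of Lemma 1

There are $2b$ stages, each with at most $b$ batches. A batch takes $O(1)$ rounds and $O(b|C|)$ queries. After stage $0$, the set is $(\eta+\delta)$-safe.

Call a deletion *useful* if the element is heavy when its turn in the prefix comes. In one batch, let $k^*$ be the least prefix length, tested or not, that leaves at most $|H|/2$ heavy elements. The batch deletes at most $2k^*$ elements.

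The event $k^*\ge k$ depends only on the first $k-1$ elements. On this event, the $k$-th element is heavy with conditional probability at least $1/2$. So the expected number of deletions is at most four times the expected number of useful ones.

Let $J$ be an $\eta$-safe subset of the input that omits $d=\mathrm{del}_\eta(C)$ elements. For the current set $C$, consider
$$
\Psi=P(C)-P(C\cap J)\ge0 .
$$
Deleting $e\notin J$ lowers $\Psi$ by $P(e\mid C-e)$. Deleting $e\in J$ lowers it by $P(e\mid C-e)-P(e\mid (C\cap J)-e)$, where the second term is at most both $\eta$ and the first term. Thus $\Psi$ never increases, and a useful deletion in stage $i$ lowers it by at least $2^i\delta$.

At the start of stage $i$, every $e\in C$ has $P(e\mid C-e)\le\eta+2^{i+1}\delta$. For the first stage this follows from $2^{2b}\delta\ge2^b$. By supermodularity,
$$
\Psi\le\sum_{e\in C\setminus J}P(e\mid C-e)\le d(\eta+2^{i+1}\delta).
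$$
The total number of useful deletions is therefore at most
$$
d\sum_{i=0}^{2b-1}\Big(2+\frac{\eta}{2^i\delta}\Big)\le d\Big(4b+\frac1\delta\Big)=20bd .
$$
Multiplying by four gives $\alpha d$. ∎

### A.2 Proof of Lemma 2

Let $\chi_e$ and $\tilde\chi_e$ be the indicators of $e\in R'$ and $e\in R$, normalized to mean $0$ and variance $1$. Then $\mathbb E[\chi_e\mid R]=\lambda\tilde\chi_e$, where $\lambda^2=q(1-p)/(1-qp)\le q$.

The products $\chi_T=\prod_{e\in T}\chi_e$ form an orthonormal basis, and so do the products $\tilde\chi_T$. Write $\psi=\sum_T\hat\psi_T\chi_T$. Independence across elements gives
$$
\mathbb E[\psi\mid R]=\sum_T\lambda^{|T|}\hat\psi_T\tilde\chi_T .
$$
Its variance is $\sum_{T\ne\emptyset}\lambda^{2|T|}\hat\psi_T^2\le q\,\mathrm{Var}(\psi)$. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 3

Let $C=J[x]$ and $X=\{e\in J\setminus C:P(e\mid C)>\eta+\delta\}$. By supermodularity and the definition of $\Delta_\eta$,
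$$
(\eta+\delta)|X|\le P(C\cup X)\le\eta(|C|+|X|)+\Delta_\eta(J).
$$
Hence $\delta\,\mathbb E|X|\le x|J|/2+\Delta_\eta(J)$.

Removing $X'=\{e\in C:P(e\mid C-e)>\eta+\delta\}$ makes $C$ $(\eta+\delta)$-safe. The event $P(e\mid C-e)>\eta+\delta$ is independent of whether $e\in C$. Therefore
$$
\mathbb E|X'|=\frac x{1-x}\mathbb E|X|\le2x\,\mathbb E|X|,
$$
which proves the bound. ∎

### B.2 Proof of Lemma 4

Write $\Delta=\Delta_{\eta_j}$. This function is non-negative and monotone, and $\Delta(C)\le2^b|C|$. It is also supermodular. Indeed, if $J_1$ and $J_2$ attain $\Delta(C_1)$ and $\Delta(C_2)$, then $J_1\cup J_2$ and $J_1\cap J_2$ are candidates for $C_1\cup C_2$ and $C_1\cap C_2$, and their total value is at least as large.

Let $(R',I)$ witness that $W$ is light. Draw $R=R'[q]$ with fresh randomness. For $e\in R$, put $\phi_e=\Pr[e\notin I\mid R]$, and let
$$
Z=\{e\in R:\phi_e\le2/\rho\}.
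$$

**Most of $R$ lies in $Z$.** Fix $e$ and condition on $e\in R$. Let $\psi(R'-e)=\Pr[e\notin I\mid R']$. This function takes values in $[0,1]$ and has mean at most $1/\rho$, so its variance is at most $1/\rho$.

The sets $I$ and $R$ are independent given $R'$, so $\phi_e=\mathbb E[\psi\mid R-e]$. Lemma 2 on $W-e$ gives $\mathrm{Var}(\phi_e)\le q/\rho$. By Chebyshev's inequality, $\Pr[\phi_e>2/\rho\mid e\in R]\le q\rho$. Thus
$$
\mathbb E|R\setminus Z|\le q\rho\,\mathbb E|R|.\tag{7}
$$

**A random half of $Z$ has tiny $\Delta$.** Fix $R$ and any $C\subseteq Z$. Since $\Delta(C\cap I)=0$, supermodularity gives $\Delta(C)\le\sum_{e\in C\setminus I}\Delta(e\mid C-e)$. Averaging over $I$ given $R$,
$$
\Delta(C)\le\frac2\rho\sum_{e\in C}\Delta(e\mid C-e).
$$
Let $H(x)=\mathbb E\,\Delta(Z[x])$. Differentiating this polynomial and using the last inequality,
$$
xH'(x)=\mathbb E\sum_{e\in Z[x]}\Delta(e\mid Z[x]-e)\ge\frac\rho2H(x).
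$$
So $x^{-\rho/2}H(x)$ is non-decreasing on $(0,1]$. As $\rho=4b$ and $b\ge b_0$,
$$
H(1/2)\le2^{-2b}\Delta(Z)\le2^{-b}|Z|\le q|Z|/4.\tag{8}
$$

**The final sample.** Keep each element of $R$ with probability $1/2$, and then keep each survivor with probability $q$. The result is distributed as $W[s_j]$. Delete its elements outside $Z$, and apply Lemma 3 with $J=Z[1/2]$ and $x=q$. By (7) and (8),
$$
\begin{aligned}
\mathbb E\,\mathrm{del}_{\eta_j+\delta}(W[s_j])
&\le\frac q2\,\mathbb E|R\setminus Z|+\frac q\delta\Big(\frac q2+\frac q2\Big)\mathbb E|Z|\\
&\le q\Big(\rho+\frac2\delta\Big)\cdot\frac q2\,\mathbb E|R|
=36bq\cdot s_j|W| .\qquad∎
\end{aligned}
$$

### B.3 Proof of Lemma 5

Given $W_j$, the count of $e$ in Line 6 is binomial with mean $b^3u_j(e)$. By Chernoff bounds, an element with $u_j(e)>1/\rho$ is kept with probability at most $e^{-b^3/(8\rho)}$. An element with $u_j(e)<1/(4\rho)$ is dropped with probability at most $e^{-b^3/(12\rho)}$. So the iteration is inaccurate with probability at most $nDe^{-b^2/48}$. This is at most $\zeta/16$, because $n\le2^b$ and $b\ge b_0$.

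For $W_0$, take $R'=W_0[p_0]$. Let $I=R'$ if $|R'|\le1$, and $I=\emptyset$ otherwise. Singletons of $W_0$ are $\frac14$-safe, and $\Pr[e\notin I\mid e\in R']\le np_0\le1/\rho$. Hence $W_0$ is light at level $0$.

For $W_{j+1}$, take a fresh run of Line 5 and intersect both its sample and its output with $W_{j+1}$. The sample becomes $W_{j+1}[p_{j+1}]$. The output is $\eta_{j+1}$-safe, since $\eta_{j+1}=\eta_j+4\delta$. Given that it is sampled, an element $e\in W_{j+1}$ is omitted with probability $u_j(e)$. In an accurate iteration this is at most $1/\rho$. ∎
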